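# Unbiased Vertex Covers in Subexponential Time: Many Colours, Few per Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 𝕋-Fair Vertex Cover each vertex carries a set of colours, and we seek a vertex cover with exactly $k_i$ vertices of colour $i$. Let $k=\sum_i k_i$ and $P=\prod_i(k_i+1)$. Akhtar, Madathil, Misra and Philip solve the problem in time $O^*(1.4656^kP^2)$.

We improve this bound, using as black boxes two algorithms from recent preprints, one by Chen, Mao and Zhang and one by Gaspers. Our deterministic algorithm takes time $O^*(2^{o(k)}P)$ on every instance. If each vertex has $o(\log k)$ colours, it takes time $O^*(2^{o(k)})$, whatever the total number of colours. With randomization, the $o(k)$ becomes $O(k\log\log k/\sqrt{\log k})$ in the first bound, and $w$ times this in the second, where $w$ is the largest number of colours on a vertex. Under the Log-Set Cover Conjecture, neither the exponent of $P$ nor the threshold $o(\log k)$ can be improved.

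## 1 Introduction

Suppose that a court has more hearings than it can hold this week. Some pairs of hearings clash, so the postponed hearings must form a vertex cover of the graph of clashes. The court also wants every district, age band and language group to bear a prescribed share of the postponements. Each claimant belongs to only a few such groups, but there may be very many groups in total.

Akhtar, Madathil, Misra and Philip [1] model such requirements by the following problem.

> **𝕋-Fair Vertex Cover**
>
> **Input:** A graph $G$, a function $c$ giving each vertex a nonempty subset of $\{1,\dots,t\}$, and nonnegative integer budgets $\mathbb T=(k_1,\dots,k_t)$.
>
> **Task:** Decide whether some vertex cover contains exactly $k_i$ vertices of colour $i$, for every $i$.

Write $k=\sum_ik_i$. For a set $H$ of colours put $P_H=\prod_{i\in H}(k_i+1)$, and let $P$ be this product over all colours. Theorem 1 of [1] gives the running time $O^*(1.4656^kP^2)$. (It is printed with $\prod k_i^2$. The table in its proof has $k_i+1$ entries for colour $i$, and the difference matters when budgets equal 1.)

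This bound is exponential for two reasons: the branching on the graph, and the product $P$, which can be as large as $2^k$. We make the first cost subexponential on all instances, and we remove the second when each vertex has few colours. Our algorithms rely on Propositions 1 and 3 of Section 4.1, which are quoted from recent preprints and are not reproved here.

**Theorem 1.** *Assume Proposition 1, and let $w(k)=o(\log k)$ be computable in polynomial time. There is a deterministic algorithm for 𝕋-Fair Vertex Cover that runs in time*
$$O^*\big(2^{o(k)}P_H\big)$$
*for every set $H$ of colours such that each vertex has at most $w(k)$ colours outside $H$. The set $H$ need not be given.*

Three choices of $H$ are useful.

- Taking all colours gives $O^*(2^{o(k)}P)$ on every instance. This is subexponential when $t=o(k)$, since $P\le(1+k/t)^t$.
- Taking $H=\emptyset$ gives $O^*(2^{o(k)})$ for any number of colours, provided each vertex has $o(\log k)$ of them.
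- Taking the colours of budget at least $g(k)$, for any $g(k)\to\infty$, gives $P_H=2^{o(k)}$. So only colours of small budget count towards the limit $w(k)$.

Our second result gives explicit exponents.

**Theorem 2.** *Assume Proposition 3. Then 𝕋-Fair Vertex Cover has bounded-error randomized algorithms with running times*

*(a) $O^*\big(2^{O(k\log\log k/\sqrt{\log k})}P\big)$ on every instance;*

*(b) $O^*\big(2^{O(wk\log\log k/\sqrt{\log k})}\big)$ if each vertex has at most $w$ colours.*

For fixed $w$, the exponent in (b) is the one obtained in [12] for Vertex Cover without colours. The next theorem shows that the restrictions in Theorem 1 are needed.

**Theorem 3.** *The following hold even on edgeless graphs.*

*(a) Unless FPT = W[1], 𝕋-Fair Vertex Cover has no deterministic $O^*(2^{k/s(k)})$-time algorithm, for any computable, nondecreasing, unbounded function $s$.*

*(b) Under the Log-Set Cover Conjecture, for every $\varepsilon>0$ there is a constant $\gamma$ such that no bounded-error algorithm takes time $O^*(2^{(1-\varepsilon)k})$ on instances with at most $\gamma\log k$ colours per vertex.*

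Since $P\le2^k$, part (b) also excludes the running time $O^*(2^{o(k)}P^{1-\varepsilon})$. Section 4.6 extends Theorems 1 and 2 to the $(\alpha,\beta)$-fair problem of [1].

## 2 Related Work

Harris and Narayanaswamy [9] solve Vertex Cover in time $O^*(1.25284^k)$. Fernau and Niedermeier [7] obtain the base $1.3999$ for bipartite graphs with one budget per side. Kundu et al. [13] obtain the base $1.46558$ for one exact weight constraint.

In October 2026, OpenAI and Anthropic announced subexponential algorithms for 3-SAT. Gaspers [8] gives an account and a generalization to rings. From such algorithms, Kundu, Panolan, Saurabh, Xue and Zehavi [12] derive the bound $O^*(2^{O(k\log\log k/\sqrt{\log k})})$ for Vertex Cover, and [8] extends it to integer weights. Both arguments first shrink the graph to $2k$ vertices by the Nemhauser–Trotter theorem. That step preserves a minimum cover, but it can destroy every fair cover.

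Koana, Kumabe and Nederlof [10] and Chen, Mao and Zhang [4] give subexponential algorithms for Set Cover with small sets, and [4] also treats Set Partitioning. The latter is the edgeless case of our problem with unit budgets.

We borrow several ideas.

- Canonical partial solutions come from [4]; see also the containers of [10].
- Replacing many equations by a few random parities goes back to Razborov and Smolensky, and is used algorithmically in [14].
- Seeking an expression of low degree is the theme of the interpolation method described in [4].
- Lemma 2 follows the construction of Naor, Schulman and Srinivasan [15].
- Theorem 3 uses standard encodings. Compare [5] and the barrier for Connected Vertex Cover in [12].

The main addition for Theorem 2 is a system of only $O(k)$ guarded parity tests that recognizes all vertex covers of size at most $k$, although the graph has more than $O(k)$ vertices.

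## 3 Preliminaries

Logarithms are binary, $[r]=\{1,\dots,r\}$, and $O^*$ hides a polynomial in the input length. We write $n=|V(G)|$. The letter $k$ always denotes the total budget of the original input, and $\lambda=\lceil\log k\rceil$. We assume that $k$ exceeds a large constant, since otherwise exhaustive search takes polynomial time.

Let $c_i(X)$ be the number of vertices of colour $i$ in $X$, and let $\vec c(X)=(c_i(X))_i$. A set $S$ is *fair* if $\vec c(S)$ equals the budget vector. In an instance of total budget at most $k$, a fair set satisfies $|S|\le\sum_{v\in S}|c(v)|\le k$.

To *take* a set $X$ is to delete it and subtract $\vec c(X)$ from the budgets. To *discard* a vertex $v$ is to take $N(v)$ and delete $v$. A branch is abandoned as soon as a budget becomes negative.

We use $\sum_{j\le r}\binom Nj\le(eN/r)^r$ for $0<r\le N$. The number of nonnegative integer vectors of length $a$ with sum at most $q$ is
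$$\binom{a+q}{q}\le\big(e(1+a/q)\big)^q.\tag{1}$$

## 4 𝕋-Fair Vertex Cover

### 4.1 Summary of Results From [4] and [8]

Set Partitioning asks whether a given family of sets has a subfamily that partitions the universe.

**Proposition 1** ([4, Theorem 1.3(ii) and Section 7]). *If $b(N)=o(\log N)$, then Set Partitioning with $N$ elements and sets of size at most $b(N)$ can be solved deterministically in time $O^*(2^{o(N)})$.*

The authors of [4] note that this result is conditional on the correctness of an interpolation theorem in the OpenAI preprint. The next result is purely combinatorial.

**Proposition 2** ([4, Lemma 3.4]). *Let $\mathcal H$ be an $\ell$-uniform hypergraph on a set $J$ with $0<|\mathcal H|\le\binom B\ell$ edges. In time $|\mathcal H|\cdot|J|^{O(1)}$ one can list at most $|\mathcal H|$ subsets of $J$, each of size at most $B$, with the following property. Every set of size at least $\ell$ whose $\ell$-subsets are all edges lies in a listed set.*

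A *Ring CSP* has variables with finite domains, and constraints. Each constraint maps assignments of its scope to a commutative ring. The *partition function* is the sum, over all assignments, of the product of the constraints. The *width* of a constraint is the logarithm of the number of assignments to its scope.

**Proposition 3** ([8, Theorem 27]). *If the widths are at most $B$ and sum to $L$, the partition function can be computed with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations, in addition to reading the input. Ring operations and constraint evaluations count as single operations.*

### 4.2 Bounding Degrees and Hashing Vertices

**The reduction rule.** Discard any vertex that has a colour of budget zero. When no such vertex remains, drop the colours of budget zero.

**The branching rule.** If the reduction rule does not apply and some vertex $v$ has degree greater than $d$, branch into taking $v$ and discarding $v$.

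**Lemma 1.** *For $d\ge2$, these rules produce at most $(k+1)(ed)^{k/d}$ instances, in time $O^*((k+1)(ed)^{k/d})$. Each has positive budgets, maximum degree at most $d$, and at most $dk$ edges. The input is a Yes-instance if and only if one of them is.*

*Proof.* A vertex cover that omits $v$ contains $N(v)$, so both rules are safe. The first branch lowers the total budget by at least 1, and the second by more than $d$. A surviving path therefore has at most $k$ branching steps, of which at most $k/d$ use the second branch. This bounds the number of surviving nodes. A leaf with more than $dk$ edges has no vertex cover of size at most $k$, and we drop it. ∎

**Lemma 2.** *For $D\ge2$ and an $n$-element set $V$, one can construct $4^{k/D}2^{O(\sqrt k\log k)}\log n$ maps $V\to[2Dk]$ such that every set of at most $k$ elements is mapped injectively by one of them. The time is this bound times a polynomial in $n$ and $D$.*

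*Proof.* One can construct $k^{O(1)}\log n$ maps $V\to[k^2]$ with the same injectivity property in polynomial time [15; 6, Chapter 5]. So we may assume $V=[k^2]$.

Let $s=\lceil\sqrt k\rceil$ and $r=\lceil k/s\rceil$. A random map $V\to[Ds]$ is injective on a given $s$-set with probability at least $(1-1/D)^s\ge4^{-s/D}$. By conditional expectations, we can find a map that is injective on this fraction of any given collection of $s$-sets, in time $k^{O(s)}D^{O(1)}$. Repeating greedily gives a family $\mathcal G$ of $O(4^{s/D}s\log k)$ maps that serves all $s$-sets.

Now split $V$ into $r$ possibly empty intervals in all possible ways. On each interval use any member of $\mathcal G$, with disjoint ranges for different intervals. This gives at most $k^{O(r)}|\mathcal G|^r$ maps into a range of size $rDs\le2Dk$. Every set of at most $k$ elements has a split with at most $s$ of its elements in each interval, so one of these maps is injective on it. ∎

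We call the elements of $[2Dk]$ *slots*.

### 4.3 A Deterministic Algorithm Parameterized by $k$

Put $W=\lceil\sqrt{(w(k)+1)\lambda}\,\rceil$. Then $W\to\infty$, $W=o(\log k)$ and $w(k)+1=o(W)$. Call a vertex *wide* if it has more than $W$ colours. A fair set contains at most $k/W$ wide vertices.

For $2\le d\le W$, algorithm $\mathcal A_d$ performs the following steps. Each step is applied to every instance produced by the preceding one.

**Step 1.** Apply Lemma 1 with parameter $d$.

**Step 2.** Let $Q$ be the set of wide vertices that are not isolated. For each $X\subseteq Q$ such that $|X|\le k/W$ and $Q\setminus X$ is independent, take $X\cup N(Q\setminus X)$ and delete $Q\setminus X$.

**Step 3.** The remaining wide vertices are isolated. List the vectors $\vec c(X)$ that fit within the budgets, where $X$ ranges over sets of these vertices. To do so, add one vertex at a time and remove duplicate vectors. For each listed vector, subtract it from the budgets and delete all wide vertices.

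**Step 4.** Let $k_i'$ be the remaining budgets. For each map $h$ from Lemma 2 with $D=d$, build an instance of Set Partitioning as follows.

- The universe consists of $k_i'$ copies of each colour $i$, the remaining edges, and the $2dk$ slots.
- A vertex $v$ generates every set consisting of the slot $h(v)$, one copy of each colour in $c(v)$, and any subset of the edges at $v$.
- Each slot also forms a singleton set.

Solve these instances by Proposition 1, and return Yes if one of them has a partition.

#### Proof of correctness

**Lemma 3.** *Algorithm $\mathcal A_d$ is correct.*

*Proof.* Step 2 tries every possible intersection of a fair cover with $Q$. Step 3 tries every possible contribution of the other wide vertices, which cover no edges. It remains to check Step 4.

Let $S$ be a fair cover of an instance that reaches Step 4, and choose $h$ injective on $S$. Distribute the copies of each colour among the vertices of $S$ of that colour. Give each edge to one of its ends in $S$. The resulting sets, together with the unused slots, partition the universe.

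Conversely, consider a partition. Two sets generated by the same vertex share a slot, so the generated sets in the partition come from distinct vertices. Let $S$ consist of these vertices. Each colour copy is used exactly once, so $S$ is fair. Each edge lies in a set generated by one of its ends, so $S$ is a vertex cover. ∎

#### Analysis of the running time

**Lemma 4.** *For fixed $d$, and $H$ as in Theorem 1, algorithm $\mathcal A_d$ takes time $O^*((4ed)^{k/d}2^{o(k)}P_H)$.*

*Proof.* Since $|Q|\le2dk$, Step 2 has at most $(2edW)^{k/W}=2^{o(k)}$ choices.

A vector in Step 3 comes from at most $k/W$ vertices. Its coordinates outside $H$ therefore sum to at most $w(k)k/W=o(k)$. There are at most $k$ colours after Step 1, so by (1) these coordinates have $2^{o(k)}$ possible values. The coordinates in $H$ have at most $P_H$ possible values.

In Step 4 the universe has size $N$ with $k\le N\le4dk$. There are at most $nk^W2^d+2dk=n\,2^{O(\log^2k)}$ sets, each of size at most $2W+1$. Proposition 1 applies with $b(N)=\max_{k\le N}(2W(k)+1)=o(\log N)$, and each call takes time $O^*(2^{o(k)})$. Lemmas 1 and 2 contribute the remaining factor. ∎

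*Proof of Theorem 1.* Interleave $\mathcal A_2,\dots,\mathcal A_W$ and return the first answer. Given $\varepsilon>0$, fix $d$ with $\log(4ed)/d<\varepsilon/2$. For all large $k$ we have $d\le W$, and Lemma 4 bounds the total time by $O^*(2^{\varepsilon k}P_H)$. ∎

### 4.4 A Randomized Algorithm with Explicit Exponents

Step 4 spends one element on every edge, which is too expensive for Theorem 2. We replace the edges by $O(k)$ tests instead.

#### The tests

A *test* is a pair $(Z,F)$, where $Z$ is a set of vertices, called the *guard*, and $F$ is a set of edges. A set $S$ *passes* the test if it meets $Z$ or leaves an even number of edges of $F$ uncovered. A vertex cover passes every test.

A graph with $k\lambda$ vertices has $2^{\Theta(k\log\lambda)}$ vertex sets of size $k$. A direct union bound would therefore require $\Theta(k\log\lambda)$ random parities. The guards save the factor $\log\lambda$.

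**Lemma 5.** *Let $G$ have maximum degree at most $\lambda$ and a given vertex cover $C$ with $|C|\le2k$. In polynomial time one can sample $140k$ tests $(Z_j,F_j)$ with pairwise disjoint guards such that, with probability $1-o(1)$:*

*(i) all $Z_j$ and $F_j$ have size at most $\lambda^4$, and each edge lies in at most $\lambda^4$ of the $F_j$;*

*(ii) every set of at most $k$ vertices that passes all tests is a vertex cover.*

*Proof.* Let $I$ be the set of non-isolated vertices outside $C$. It is independent, and both $|I|$ and $|E(G)|$ are at most $2k\lambda$.

There are $40k$ tests of the *first kind*. Place each vertex of $I$ in one of their guards, uniformly and independently. Put each edge with an end in $Z_j$ into $F_j$ independently with probability $1/2$.

There are $100k$ tests of the *second kind*. Their guards are empty, and each $F_j$ contains each edge independently with probability $\delta=\lambda/(10k)$.

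For (i), consider the size of a guard, the size of an edge set of the second kind, and the number of tests of the second kind containing a given edge. Each is a sum of independent indicators with mean $O(\lambda^2)$. By Chernoff's bound and a union bound, all are at most $\lambda^3$ with probability $1-o(1)$. Tests of the first kind satisfy $|F_j|\le\lambda|Z_j|$, and each edge lies in at most one of them. This proves (i).

For (ii), write $I_X=N(X)\cap I$ for $X\subseteq C$, and call $X$ *large* if $|I_X|\ge44k$. We distinguish two cases for a set $S$ with $|S|\le k$.

*Case 1: $X=C\setminus S$ is large.* First fix any large $X$. The probability that $I_X$ meets at most $20k$ guards is at most $\binom{40k}{20k}2^{-44k}\le2^{-4k}$. Condition on guards for which this does not happen.

For a test of the first kind, let $\pi_j(X)$ be the parity of the number of edges of $F_j$ with an end in $X$. For the guards that meet $I_X$, these parities are independent and uniform. By Hoeffding's inequality, applied to $20k$ of them, at most $k$ are odd with probability at most $e^{-8k}$. There are at most $2^{2k}$ sets $X$. So, with probability $1-o(1)$, every large $X$ has more than $k$ odd parities.

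The set $S$ meets at most $k$ guards. Hence some $j$ has $S\cap Z_j=\emptyset$ and $\pi_j(C\setminus S)$ odd. An edge of $F_j$ is then uncovered exactly when its end in $C$ lies outside $S$. Thus $S$ fails test $j$.

*Case 2: $X=C\setminus S$ is not large.* The set $U$ of uncovered edges is determined by $X$ and $I_X\setminus S$. So $U$ belongs to a family of at most $2^{46k}$ edge sets that depends only on $G$ and $C$.

Fix a member $U$ of size $u\ge1$. It has even intersection with an edge set of the second kind with probability
$$p=\tfrac12\big(1+(1-2\delta)^u\big)\le\tfrac12\big(1+e^{-2\delta u}\big).$$

If $\delta u\le1/2$, then $p\le1-\delta u/2$, so $p^{100k}\le e^{-5\lambda u}\le k^{-5u}$. There are at most $(2k\lambda)^u\le k^{2u}$ edge sets of size $u$, so these sets contribute $o(1)$ to a union bound.

If $\delta u>1/2$, then $p<2^{-1/2}$, so $p^{100k}<2^{-50k}$. These sets contribute at most $2^{-4k}$.

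Hence, with probability $1-o(1)$, every nonempty $U$ in the family is detected by some test. ∎

#### Sums with few active wires

A *network* is a loopless multigraph, whose edges we call *wires*. Each node $a$ has a function $f_a$ from sets of its wires to a commutative ring. For a set $Y$ of *active* wires, let $Y_a$ be the set of those incident with $a$.

**Lemma 6.** *If a network has $M\le k^{1.1}$ wires and maximum degree at most $k^{0.8}$, then*
$$\sum_{|Y|\le300k}\ \prod_af_a(Y_a)\tag{2}$$
*can be computed with $O^*\big(2^{O(k\log(2+M/k)/\sqrt{\log k})}\big)$ operations.*

*Proof.* Nodes without wires contribute a common factor. Pack the other nodes greedily into groups of total degree at most $2k^{0.8}$, so that all groups but one have total degree at least $k^{0.8}$. There are $g\le3k^{0.3}$ groups.

The wires between two groups, or inside one group, form a *bundle*. Split (2) according to the number of active wires in each bundle. This gives at most $(300k+1)^{g^2}=2^{O(k^{0.6}\log k)}$ parts.

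Each part is the partition function of a Ring CSP. There is one variable for each bundle, ranging over its subsets of the prescribed size. There is one constraint for each group, namely the product of its node functions. Every constraint has width at most $B=2k^{0.8}$, so the tables have size at most $2^B$.

Each variable occurs in at most two constraints, and the product of all domain sizes is at most $\binom{M+300k}{300k}$. The total width is therefore $L=O(k\log(2+M/k))$. If $L\le k^{0.9}$, Proposition 3 uses $2^{O(k^{0.9})}$ operations. Otherwise $\log(2+L/B)=\Omega(\log k)$, and Proposition 3 gives the stated bound. ∎

#### The subroutine for the base case

**Lemma 7.** *Consider an instance with maximum degree at most $\lambda$ and positive budgets of total at most $k$. Let $H$ be a given set of colours, and put $m=\sum_v|c(v)\setminus H|$. Suppose that $m\le k^{1.05}$, that each vertex has at most $\sqrt k$ colours outside $H$, and that each colour outside $H$ occurs on at most $\sqrt k$ vertices. Then the instance can be decided with error probability at most $1/3$ in time*
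$$O^*\big(P_H\,2^{O(k\log(\lambda+m/k)/\sqrt{\log k})}\big).$$

*Proof.* Compute a maximal matching, and return No if it has more than $k$ edges. Otherwise its ends form a cover $C$, and we apply Lemma 5. If property (i) fails, return No.

*The ring.* Rename the colours so that $H=[\eta]$. Put $k_H=\sum_{i\in H}k_i$ and $\mu_i=\prod_{j<i}(k_j+1)$. We claim that for nonnegative integers $a_1,\dots,a_\eta$,
$$\sum_ia_i\mu_i=P_H-1\ \text{ and }\ \sum_ia_i=k_H\quad\Longleftrightarrow\quad a_i=k_i\text{ for all }i.\tag{3}$$

The right side implies the left by telescoping. Conversely, the first equation forces $a_\eta\le k_\eta$. Whenever $a_i>k_i$, exchange $k_i+1$ units in position $i$ for one unit in position $i+1$. This preserves the first sum and lowers the second by $k_i\ge1$. The process ends with $a_i\le k_i$ for all $i$, and the first equation then forces equality throughout. The second equation shows that no exchange took place. (Tracking the second sum is the ranking device of fast subset convolution [2].)

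Let $\mathbb F$ be a field of characteristic two with $10k\le|\mathbb F|\le20k$. We work in
$$R=\mathbb F[x,z]/(x^{P_H},z^{k_H+1}).$$
By fast polynomial multiplication [3], an operation in $R$ takes time $P_Hk^{O(1)}$. Choose $r_v\in\mathbb F$ uniformly and independently for all vertices, and set
$$\omega_v=r_v\prod_{i\in c(v)\cap H}x^{\mu_i}z.$$

*The network.* There is a node for each vertex, each colour outside $H$, and each test. There are three types of wires.

- A *colour wire* joins $v$ to each colour in $c(v)\setminus H$.
- A *guard wire* joins each $v\in Z_j$ to test $j$.
- For each $uv\in F_j$, a pair of *edge wires* joins $u$ and $v$ to test $j$.

The node functions are as follows, and are zero in all unlisted cases.

- Colour $i$ has value 1 if exactly $k_i$ of its wires are active.
- A test has value 1 if none of its edge wires is active. It also has value 1 if none of its guard wires is active and its active edge wires form exactly one pair.
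- A vertex has function $f_v^{\rm in}+f_v^{\rm out}$. The first summand equals $\omega_v$ if all its colour and guard wires are active and none of its edge wires is. The second equals 1 if none of its colour or guard wires is active.

*Correctness.* First sum over all sets $Y$ of wires, with no bound on $|Y|$. Expand the vertex functions, and let $S$ be the set of vertices that contribute $f_v^{\rm in}$.

The set $S$ determines the active colour and guard wires. The colour nodes force $c_i(S)=k_i$ for $i\notin H$. Edge wires at vertices of $S$ are inactive, and the other edge wires are unrestricted at their vertex ends.

Summing over the edge wires of test $j$ gives 1 if $S$ meets $Z_j$. Otherwise it gives one plus the number of edges of $F_j$ that $S$ leaves uncovered. In characteristic two, this is the indicator that $S$ passes the test. By (3), the coefficient of $x^{P_H-1}z^{k_H}$ in the whole sum is
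$$\sum_{\substack{S\text{ fair}\\ S\text{ passes all tests}}}\ \prod_{v\in S}r_v.\tag{4}$$

Every pair $(S,Y)$ that contributes to this coefficient has $S$ fair. It therefore has at most $k$ active colour wires, at most $k$ active guard wires, and at most $280k$ active edge wires. So the restricted sum (2) has the same coefficient. We compute it by Lemma 6 and return Yes if it is nonzero.

Suppose that Lemma 5(ii) holds. Then (4) has one distinct monomial, of degree at most $k$, for each fair vertex cover, and no other monomials. It is zero on a No-instance. On a Yes-instance, the Schwartz–Zippel lemma shows that it vanishes with probability at most $1/10$.

*Running time.* The network has $M=m+O(k\lambda^4)\le k^{1.1}$ wires and maximum degree at most $\sqrt k+O(\lambda^5)$. Lemma 6 therefore applies, with $\log(2+M/k)=O(\log(\lambda+m/k))$. ∎

#### Setting aside isolated vertices

To use Lemma 7 with a small set $H$, we must remove most isolated vertices. The exchange argument of [4] does not apply directly, because a replacement set might reuse a vertex that is already in the solution. Slots prevent this.

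**Lemma 8.** *Consider an instance with positive budgets of total at most $k$ and at most $w\le\sqrt\lambda$ colours per vertex. Let $J$ be its set of isolated vertices. In time $O^*(2^{O(k\log\lambda/\lambda)})$ one can list subsets of $J$, each of size at most $k(20\lambda^2)^{w+1}$, with the following property. If a fair vertex cover exists, then one exists whose intersection with $J$ lies in a listed set.*

*Proof.* We treat each map $h:J\to[2\lambda k]$ from Lemma 2 separately. The *signature* of $X\subseteq J$ records its number of vertices of each colour and in each slot. It is a vector of length at most $3\lambda k$, with sum at most $(w+1)|X|$.

Number the vertices of $J$, and give $X$ the cost $\sum_{j\in X}2^j$. Call $X$ *canonical* if it is the cheapest set with its signature.

Put $\ell=\lfloor k/((w+1)\lambda)\rfloor$ and $q=(w+1)\ell$, so that $k/(2\lambda)\le q\le k/\lambda$. By (1), at most $K=(20\lambda^2)^q$ signatures have sum at most $q$. A knapsack dynamic program over the vertices of $J$ finds their canonical sets in time $O^*(K)$. These include all canonical sets of size at most $\ell$.

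List each canonical set of size less than $\ell$. Let $\mathcal H$ consist of the canonical sets of size $\ell$. If it is nonempty, apply Proposition 2 with $B=\ell(20\lambda^2)^{w+1}$ and add its output to the list. This is allowed because $\binom B\ell\ge(B/\ell)^\ell=K$. The time bound follows from $\log K=O(k\log\lambda/\lambda)$ and Lemma 2.

Now let $S$ be a fair cover, and choose $h$ injective on $S\cap J$. Let $X$ be the canonical set with the same signature as $S\cap J$. Then $(S\setminus J)\cup X$ is also a fair cover, and $h$ is injective on $X$.

We claim that every $A\subseteq X$ is canonical. A cheaper set $A'$ with the same signature would occupy exactly the slots of $A$, and so would be disjoint from $X\setminus A$. Then $(X\setminus A)\cup A'$ would be a cheaper set with the signature of $X$, a contradiction.

Thus either $|X|<\ell$ and $X$ is listed, or all $\ell$-subsets of $X$ belong to $\mathcal H$ and $X$ lies in a listed set. ∎

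*Proof of Theorem 2.* Apply Lemma 1 with $d=\lambda$. This gives $2^{O(k\log\lambda/\lambda)}$ instances.

For (a), apply Lemma 7 to each instance, with $H$ the set of all colours. Then $m=0$, and the bound follows.

For (b), if $w>\sqrt\lambda$ the bound follows from (a) and $P\le2^k$. Otherwise apply Lemma 8 to each instance. For each listed set, delete the isolated vertices outside it. The number of remaining vertices is at most
$$N=2\lambda k+k(20\lambda^2)^{w+1}=k\,2^{O(w\log\lambda)}=k^{1+o(1)}.$$

Let $H$ be the set of colours that occur on more than $\sqrt k$ remaining vertices. Then $|H|\le wN/\sqrt k\le k^{0.6}$, so $P_H=2^{O(k^{0.6}\log k)}$. Also $m\le wN\le k^{1.05}$ and $\log(\lambda+m/k)=O(w\log\lambda)$. Lemma 7 gives the required time.

In both parts, repeat each call to Lemma 7 $O(k+\log n)$ times and take the majority. All calls are then correct simultaneously with probability at least $2/3$. ∎

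### 4.5 Lower Bounds

We use the following consequence of the Log-Set Cover Conjecture [11]. For every $\delta>0$ there is a constant $\gamma_\delta$ such that Set Cover with $N$ elements and sets of size at most $\gamma_\delta\log N$ has no bounded-error $O^*(2^{(1-\delta)N})$-time algorithm. The conjecture is left open by [4].

*Proof of Theorem 3.* (a) Take an instance of Multicoloured Clique with classes $V_1,\dots,V_r$ and $N$ vertices. Name its vertices by distinct strings of $b=\lceil\log N\rceil$ bits.

Create a colour for each class, a colour for each pair of classes, and colours $(i,j,p,\sigma)$ for $i\ne j$, $p\in[b]$ and $\sigma\in\{0,1\}$. All budgets are 1. The new graph has no edges and has the following vertices.

- For $u\in V_i$, a vertex with the colour of class $i$ and all colours $(i,j,p,u_p)$.
- For an edge $uv$ with $u\in V_i$ and $v\in V_j$, a vertex with the colour of the pair $\{i,j\}$ and all colours $(i,j,p,1-u_p)$ and $(j,i,p,1-v_p)$.

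A fair set selects one vertex per class and one edge per pair. The other colours each occur once exactly when the selected edges join the selected vertices. So fair sets correspond to multicoloured cliques, and $k\le3r^2b$.

If $s(k)\ge r^2$, the supposed algorithm takes time $O^*(2^{3b})$, which is polynomial. Otherwise $k$ is bounded by a computable function of $r$. In either case Multicoloured Clique is solved in FPT time.

(b) Let $\delta=\varepsilon/2$ and $q=\lceil2/\varepsilon\rceil$. Take a Set Cover instance with $N$ elements, sets of size at most $\gamma_\delta\log N$, and budget $p\le N$. Add fewer than $q$ new elements, each in its own singleton set, and raise $p$ accordingly so that $q$ divides $p$.

Make each element a colour of budget 1, and add a colour $0$ of budget $p/q$. For every subset $A$ of a union of at most $q$ input sets, create a vertex with colours $A\cup\{0\}$. Add $p/q$ more vertices with colour $0$ only. The instance has polynomial size and $O(\log k)$ colours per vertex.

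A fair set exists exactly when the universe can be partitioned into at most $p/q$ such subsets, that is, when it can be covered by at most $p$ input sets. Since $k\le(1+1/q)(N+q)$, we have $(1-\varepsilon)k\le(1-\delta)N+O(1)$. The supposed algorithm would contradict the conjecture. ∎

The base 2 in part (b) is attained by an elementary algorithm. Branch on the two ends of an edge until no edge remains, and then list the attainable colour vectors as in Step 3. A leaf at depth $j$ costs $O^*(2^{k-j})$, and the values $2^{-j}$ sum to at most 1 over the leaves.

### 4.6 Algorithms for $(\alpha,\beta)$-𝕋-Fair Vertex Cover

The relaxed problem of [1] asks for a vertex cover $S$ with $|S|\le k$ and $\alpha k_i\le c_i(S)\le\beta k_i$ for all $i$. The algorithm there tries every admissible vector of counts. One exact instance suffices.

**Corollary 1.** *Fix rationals $0\le\alpha\le1\le\beta$. Under the same assumptions, Theorems 1 and 2 hold for the relaxed problem, with each factor $k_i+1$ replaced by $\lfloor\beta k_i\rfloor+1$.*

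*Proof.* Give colour $i$ the budget $\lfloor\beta k_i\rfloor$, and add $\lfloor\beta k_i\rfloor-\lceil\alpha k_i\rceil$ isolated vertices with colour $i$ only. Give all original vertices a new colour $0$ of budget $k$, and add $k$ isolated vertices with colour $0$ only.

A set of original vertices extends to a fair set exactly when it satisfies the relaxed bounds. The new total budget lies between $k$ and $(1+\beta)k$. Each original vertex gains one colour, and colour $0$ contributes at most a factor $k+1$ to the product. ∎

## 5 Conclusion

Given the two quoted algorithms, fair vertex covers can be found in subexponential time for any number of colours, provided each vertex has $o(\log k)$ of them. On general instances, the only exponential cost left is one factor $\prod_i(k_i+1)$. Both statements are tight under the Log-Set Cover Conjecture. The gains are asymptotic, and we make no claim about practical running times.

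Two questions remain. Can Theorem 2 be derandomized with the same exponents? Does Theorem 1 extend to 𝕋-Fair Feedback Vertex Set?

## References

1. S. S. Akhtar, J. Madathil, P. Misra, G. Philip. Addressing bias in algorithmic solutions: Exploring vertex cover and feedback vertex set. arXiv, July 2025.
2. A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets Möbius: Fast subset convolution. STOC 2007.
3. D. G. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. Acta Informatica 28, 1991.
4. L. Chen, Y. Mao, G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587.
5. M. Cygan et al. On problems as hard as CNF-SAT. ACM Transactions on Algorithms 12(3), 2016.
6. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
7. H. Fernau, R. Niedermeier. An efficient exact algorithm for constraint bipartite vertex cover. Journal of Algorithms 38, 2001.
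8. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
9. D. G. Harris, N. S. Narayanaswamy. A faster algorithm for Vertex Cover parameterized by solution size. arXiv:2205.08022.
10. T. Koana, S. Kumabe, J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.
11. R. Krauthgamer, O. Trabelsi. The Set Cover Conjecture and subgraph isomorphism with a tree pattern. STACS 2019.
12. M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.
13. M. Kundu, S. Nandi, A. Rai, Sahiba, S. Saurabh, R. Saxena. Parameterized algorithms for obstruction hitting with exact weight constraint. arXiv:2612.00751.
14. D. Lokshtanov, R. Paturi, S. Tamaki, R. Williams, H. Yu. Beating brute force for systems of polynomial equations over finite fields. SODA 2017.
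15. M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.
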